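\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{{\rm E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\wF}{\widehat F}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}\ }
\newcommand{\step}[1]{\smallskip\noindent{\it #1}\ }
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Estimating the Periodicity of a Stationary Time Series\\ Without Knowing the Shape of its Spectral Peak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The frequency $\lambda_0$ of a cycle in a stationary time series is estimated by different methods, and at different rates, according to whether the spectrum has an autoregressive peak, a pole or a line at $\lambda_0$. We consider a nonparametric class of peak shapes which contains all three and their superpositions. The shape may depend on the sample size, and the peak sits on an unknown Lipschitz background. For every shape in the class we determine, by one explicit formula, the smallest error attainable by an estimator which knows the shape. We then construct a confidence interval for $\lambda_0$ which does not use the shape, is valid uniformly over the class, and has this error as its length. The two bounds agree up to constant factors in the length, the sample size and the Lipschitz constant, with no logarithmic loss. The rates $\sqrt{\delta/n}$ for a sharp AR(2) peak of width $\delta$, $n^{-1}$ for a pole and $n^{-3/2}$ for a line are special cases.
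\end{abstract}

\section{Introduction}

How precisely the period of a time series can be estimated depends on the model adopted for the cycle, and the literature has mostly treated one model at a time. In the model of hidden periodicities,
\begin{equation}\label{eq.line}
X_t=B_1\cos(\lambda_0t)+B_2\sin(\lambda_0t)+U_t,
\end{equation}
with stationary noise $\{U_t\}$, the frequency can be estimated from $n$ observations at the rate $n^{-3/2}$; see Hannan (1973). If $B_1$, $B_2$ and the noise are independent and centered, and $B_1$, $B_2$ have equal variances, then $\{X_t\}$ is stationary and its spectrum has a line at $\lambda_0$.

A less rigid cycle is described by the Gegenbauer spectral density
\begin{equation}\label{eq.pole}
f(\lambda)=|2(\cos\lambda-\cos\lambda_0)|^{-2d}f_U(\lambda),\qquad 0<d<1/2 .
\end{equation}
Giraitis, Hidalgo and Robinson (2001) obtained the rate $n^{-1}$ for parametric $f_U$. For nonparametric $f_U$, Hidalgo and Soulier (2004) and Hidalgo (2005) obtained somewhat slower rates, the latter together with a limit distribution.

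The third classical model is the second order autoregression of Yule (1927), whose spectral peak is smooth. For autoregressions of known order the rate is $n^{-1/2}$; see Newton and Pagano (1983). General smooth peaks were studied by M\"uller and Prewitt (1992). Kreiss, Maouris and Paparoditis (2025) connected smooth peaks with poles through the class
\begin{equation}\label{eq.near}
f(\lambda)=\big|1-(1-\delta)e^{-i(\lambda-\lambda_0)}\big|^{-2}\big|1-(1-\delta)e^{-i(\lambda+\lambda_0)}\big|^{-2}f_U(\lambda),
\end{equation}
and asked how the sharpness of the peak affects the estimation of $\lambda_0$. For $\delta=n^{-\gamma}$, $0<\gamma<1/3$, they proved that the peak of a fitted AR(2) model is within $O_P(\sqrt{\delta/n})$ of the peak of the best approximating AR(2) model.

In applications one rarely knows which of these descriptions holds. We therefore pose the question of Kreiss et al. (2025) for a peak of general shape, in two parts. What is the best accuracy that a given shape permits? Can this accuracy be reached, and certified by a confidence interval, when the shape is unknown? We consider spectral measures of the form
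\begin{equation}\label{eq.model}
F(d\lambda)=u(\lambda)\,G(d\lambda-\lambda_0),\qquad \lambda\in[0,\pi].
\end{equation}
The \emph{shape} $G$ is a symmetric unimodal measure, which may have an atom at zero, and the \emph{background} $u$ is a positive Lipschitz function. We answer the first question by an explicit functional of $G$, and the second in the affirmative. Whatever accuracy an estimator built for the true $G$ achieves, a single confidence interval achieves it too, up to constants. This is unusual, since nonparametric confidence intervals typically cannot adapt to unknown regularity; see Low (1997).

The closest results of this kind concern the center of a symmetric density in the i.i.d.\ setting. Stone (1975) proved asymptotic adaptivity. Compton and Valiant (2025) matched the two-point lower bound up to logarithmic factors for mixtures of symmetric log-concave densities, and showed that this is impossible for all symmetric unimodal densities. Wang and Gao (2026) matched it up to constants for symmetric log-concave densities and, more generally, under a monotone hazard rate. For irregular signals in white noise see Castillo and Cator (2011). The spectral problem has additional features. Periodogram ordinates near a sharp peak are strongly dependent, and the power of a line cannot be estimated consistently. The optimal error may be far below the spacing of the Fourier frequencies. Finally, a weak peak first has to be found, so that two-point bounds do not give the right answer.

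In Section 2 we define the optimal error and state the lower bound. In Section 3 we construct the confidence interval and state the main result. Section 4 evaluates the optimal error for the models above and for some others. All proofs are in Section 5.

We write $z_+=\max\{z,0\}$ and $[z]=\min\{z_+,1\}$. The letters $c$ and $C$ denote positive constants which may change from line to line and never depend on $n$, $G$, $u$ or $\lambda_0$. We write $y\asymp z$ if $cz\le y\le Cz$.

\section{Limits to the Accuracy of Estimating Periodicity}

Fix $\eta\in(0,1]$ and let $\Theta=[\eta,\pi-\eta]$. Let $\mathcal G$ be the class of measures on $[-\pi,\pi]$ which consist of an atom of size $a\ge0$ at zero and a density $g(|x|)$, where $g$ is positive, integrable and twice continuously differentiable on $(0,\pi]$, with
\begin{equation}\label{eq.class}
0\le -xg'(x)\le 2g(x),\qquad x|g''(x)|\le 3|g'(x)|.
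\end{equation}

\begin{assumption}\label{as.1}
$\{X_t,t\in\Z\}$ is a real, centered, weakly stationary process whose spectral measure satisfies (\ref{eq.model}), where $\lambda_0\in\Theta$, $G\in\mathcal G$ and $|\log u(\lambda)-\log u(\lambda')|\le L|\lambda-\lambda'|$ on $[0,\pi]$.
\end{assumption}

\noindent{\bf Remark.} The first condition in (\ref{eq.class}) says that the peak falls off no faster than an AR(2) peak. The second excludes abrupt steps. Neither the height nor the width of the peak is restricted, and $G$ may change with $n$. The class $\mathcal G$ is a convex cone which contains the constants, $(\delta^2+x^2)^{-1}$ for all $\delta>0$, and $|x|^{-2d}$ for all $d\in(0,1/2)$. If $f_U$ is positive and Lipschitz, then (\ref{eq.pole}) and (\ref{eq.near}) satisfy Assumption~\ref{as.1}, with an $L$ which does not depend on $d$ or on $\delta\le1/2$. Additive noise, as in (\ref{eq.line}), is also covered: add the constant $f_U(\lambda_0)$ to the density of the peak, call the sum $g$, and take $u(\lambda)=1+(f_U(\lambda)-f_U(\lambda_0))/g(|\lambda-\lambda_0|)$.

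\medskip
For $0<x\le\pi$ put
\[
G_x=G([-x,x]),\quad Q(x)=\frac{G_x}{2x},\quad M(x)=G_x-2xg(x),\quad D(x)=\frac{M(x)}{G_x}=1-\frac{g(x)}{Q(x)} .
\]
Thus $D(x)\in[0,1)$ is the fraction of the mass within distance $x$ of the center which lies above the level $g(x)$. It measures the sharpness of the peak at bandwidth $x$.

\begin{lemma}\label{le.shape}
For $G\in\mathcal G$ the following holds, with absolute constants.
\begin{enumerate}
\item[(i)] $g$ and $Q$ are nonincreasing, and $xQ'(x)=-D(x)Q(x)$. The functions $x^2g(x)$, $M(x)$ and $x^2(1-D(x))$ are nondecreasing.
\item[(ii)] $x|g'(x)|\le CD(x)g(x)$ and $x|D'(x)|\le CD(x)$.
\item[(iii)] If $\varphi$ is any of $g$, $|g'|$, $Q$, $M$, $D$, $1-D$, then $\varphi(y)\asymp\varphi(x)$ for $x\le y\le \min\{2x,\pi\}$.
\end{enumerate}
\end{lemma}

Let $N_0\ge64$ be the smallest integer with $h_0:=(\pi-2\eta)/N_0\le\eta/8$. The elements of $\B=\{2^{-j}h_0:j\ge0\}$ are called \emph{scales}, and sums over $x$ or $s$ always run over scales. For scales $b\le h$ define
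\begin{equation}\label{eq.K}
K_{n,L}(h,b)=\sum_{x\ge b}nx\Big(D(x)\min\Big\{1,\frac hx\Big\}-Lx\Big)_+^2,\qquad k(h,b)=1+\log_2\frac hb .
\end{equation}
These quantities have a simple meaning. About $nx$ Fourier frequencies lie at a distance of order $x$ from the peak. A shift of the peak by $h$ changes the spectrum there by the relative amount $D(x)\min\{1,h/x\}$, of which the background can imitate $Lx$. The number $k(h,b)$ of scales in $[b,h]$ is the cost of searching an interval of length $h$ at resolution $b$.

For real $n>0$ let $\varrho=\varrho_G(n,L)$ be the largest scale $h$ such that
\begin{equation}\label{eq.rho}
K_{n,L}(h,b)\le k(h,b)\quad\mbox{for all scales } b\le h,
\end{equation}
and define
\begin{equation}\label{eq.r}
r_G(n,L)=\varrho\,\sqrt{1-D(\varrho)} .
\end{equation}
Since $K_{n,L}(h,b)\le3nh$, we have $\varrho\ge\min\{h_0,1/(6n)\}$. The second factor in (\ref{eq.r}) accounts for errors smaller than $1/n$. By Lemma~\ref{le.shape}(i), $r_G$ is nonincreasing in $n$ and nondecreasing in $L$.

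\begin{theorem}\label{th.lower}
There is a constant $A_0$, depending only on $\eta$, such that for every $G\in\mathcal G$, $L\ge0$, $n\ge\max\{A_0,L^2\}$ and every estimator $\widehat\lambda$ based on $X_1,\dots,X_n$,
\[
\sup P\big(|\widehat\lambda-\lambda_0|>A_0^{-1}\,r_G(A_0n,L/A_0)\big)\ge1/3 .
\]
The supremum is over the Gaussian processes which satisfy Assumption~\ref{as.1} with this $G$ and this $L$.
\end{theorem}

\section{A Confidence Interval that Adapts to the Shape of the Peak}

We need two inequalities for the vector $X=(X_1,\dots,X_n)^\top$, whose covariance matrix is denoted by $\Sigma$. Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

\begin{assumption}\label{as.2}
There is a constant $\tau$ such that, for all $y>0$,
\begin{enumerate}
\item[(i)] $P(|X^\top BX-\E X^\top BX|\ge y)\le2\exp\big(-\tau^{-1}\min\{y^2/\|\widetilde B\|_F^2,\ y/\|\widetilde B\|\}\big)$ for every symmetric matrix $B\ne0$, where $\widetilde B=\Sigma^{1/2}B\Sigma^{1/2}$;
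\item[(ii)] $P\big(|v^\top X|\le y\,(v^\top\Sigma v)^{1/2}\big)\le\tau y$ for every vector $v\neq0$.
\end{enumerate}
\end{assumption}

\noindent This holds if $X_t=\sum_jc_{t,j}e_j$, where the $e_j$ are independent, standardized, uniformly sub-Gaussian and have uniformly bounded densities. Then $\tau$ does not depend on the coefficients. Part (i) is the Hanson--Wright inequality, and part (ii) holds because standardized linear combinations of the $e_j$ have uniformly bounded densities; see Rudelson and Vershynin (2013, 2015). In particular, all Gaussian processes satisfy Assumption~\ref{as.2} with an absolute $\tau$.

Fix a level $\alpha\in(0,1)$ and a bound $L_0\ge L$. Constants in this section, and in the proofs of its results, may depend on $(\alpha,\eta,\tau,L_0)$. Multiplying $G$ by a number does not change $D$, so we normalize $u(\lambda_0)=1$. Then $u\asymp1$.

As advocated by Dahlhaus (1988) for spectra with sharp peaks, we taper the data. With $w_{t,n}=\sin^2(\pi t/(n+1))$ let
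\[
d_n(\lambda)=\frac{\sum_{t=1}^nw_{t,n}X_te^{-it\lambda}}{(2\pi\sum_{t=1}^nw_{t,n}^2)^{1/2}},\qquad \wF(J)=\int_J|d_n(\lambda)|^2d\lambda,\qquad \mu=\wF-F .
\]
Let $\B_n=\{x\in\B:x\ge1/n\}$, and let $\wF_s$ and $F_s$ be the masses which $\wF$ and $F$ give to $[\lambda_0-s,\lambda_0+s]$. The next two lemmas control the periodogram away from the peak and at the peak.

\begin{lemma}\label{le.noise}
Let Assumptions~\ref{as.1} and \ref{as.2} hold, and let $x$ run through $k$ elements of $\B_n$. For each $x$ let $\psi_x$ be a sum of at most four functions $\pm{\bf 1}_J$, where $J\subset[0,\pi]$ is an interval of length at most $4x$ and at distance at least $s_x>0$ from $\lambda_0$. Let $q_x\ge Q(s_x)/B$ for a constant $B$, and define $\xi_x$ by
\[
\frac1{xq_x}\int\psi_x\,d\mu=\frac{\xi_x}{\sqrt{nx}} .
\]
Then, with constants which also depend on $B$,
\begin{enumerate}
\item[(i)] $\E(\sum_xv_x\xi_x)^4\le C(\sum_xv_x^2)^2$ for all real numbers $v_x$;
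\item[(ii)] $P(\sum_x\min\{\xi_x^2,nx\}\ge y)\le C\,5^ke^{-cy}$ for all $y>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le.mass}
Under Assumptions~\ref{as.1} and \ref{as.2} there is $c_0\in(0,1)$ such that the event
\[
\Omega=\big\{c_0G_s\le\wF_s\le G_s/c_0\ \mbox{ for all } s\in\B_n,\ \ \wF([0,\pi])\le G_{h_0}/c_0\big\}
\]
has probability at least $1-\alpha/5$.
\end{lemma}

The confidence interval is obtained by repeatedly halving a working interval $\I$. At level $h\in\B_n$, the interval $\I$ is a union of closed \emph{cells} of length $h$ with endpoints in $\eta+h\Z$. Let $\I^+$ be $\I$ enlarged by $h$ on both sides, and let $q$ be $\wF(\I^+)/h$ rounded down to an integer power of two. For a frequency $\omega\in\Theta$, a scale $x$ and a sign $\sigma=\pm1$, define the contrasts
\begin{align*}
Y_\sigma(\omega,x)&=\wF(\omega+[-2x,2x])-\wF(\omega+\sigma[4x,8x]),\\
Z(\omega,x)&=\wF(\omega+[x,2x])-\wF(\omega+[2x,3x]),\\
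Z^*(\omega,x)&=\wF(\omega+[x,2x])-\wF(\omega-[x,2x]).
\end{align*}
Scales below $h$ are used to scan a cell $J$ for a narrow peak. For $\kappa\ge1$ let
\[
S_\kappa(J,\sigma)=\max_{b\in\B_n,\,b\le h}\ \max_{\omega\in J\cap(\eta+b\Z)}\Big\{\sum_{b\le x\le h}nx\Big[\frac{Y_\sigma(\omega,x)}{xq}-\kappa Lx\Big]^2-\kappa\,k(h,b)\Big\}.
\]
Scales above $h$ are used to decide on which side of $\omega$ a broad peak is centered. With the estimated weights $\widehat p_x=\big(hZ(\omega,x)/(x^2q)-\kappa Lx\big)_+$, let
\[
T_\kappa(\omega)=\sum_{x\ge64h}nx\,\widehat p_x\,\frac{Z^*(\omega,x)}{xq},\qquad W_\kappa(\omega)=\sum_{x\ge64h}nx\,\widehat p_x^{\,2}.
\]
Empty sums are zero. Finally let $V_\kappa=\max_JS_\kappa(J,1)+W_\kappa(\omega_\I)$, where $J$ runs through the cells of $\I$ and $\omega_\I$ is the midpoint of $\I$. Given constants $\kappa_1,\dots,\kappa_5$, start with $h=h_0$ and $\I=\Theta$.

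\begin{enumerate}
\item \emph{Stopping.} If $V_{\kappa_2}\le0$ or $h<2/n$, go to step 3.
\item \emph{Halving.} Let $J_-$ and $J_+$ be the leftmost and the rightmost remaining cell, and let $\omega$ be the point midway between them. Remove $J_-$ if
\[
S_{\kappa_1}(J_+,-1)-S_{\kappa_1}(J_-,1)+T_{\kappa_1}(\omega)\ge0,
\]
and remove $J_+$ otherwise. Repeat, with the same $q$, until $32$ cells remain. Their union is the new $\I$. Replace $h$ by $h/2$ and return to step 1.
\item \emph{AR(2) step.} If $h>\kappa_3/n$, put $\widehat C_n=\I$. Otherwise let $m=\lfloor n/\kappa_5\rfloor$, let $(\nabla_\lambda X)_t=X_{t+1}-2\cos(\lambda)X_t+X_{t-1}$, and put
\[
R_j(\lambda)=m^j\sum_{t=1}^mw_{t,m}\,e^{-it\omega_\I}\,(\nabla_\lambda^jX)_{t+2},\qquad j=0,1,2 .
\]
Then $\widehat C_n$ is the convex hull of $\{\lambda\in\I:|R_1(\lambda)|\le\kappa_4|R_2(\lambda)|\}$, or $\I$ if this set is empty.
\end{enumerate}

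In step 3, $R_1(\lambda)$ is the residual of Yule's undamped AR(2) equation for the band-pass filtered series. Applying the AR(2) filter a second time gives $R_2(\lambda)$, which measures the noise level without being inflated by a strong line.

\begin{theorem}\label{th.main}
There are constants $\kappa_1,\dots,\kappa_5$ and $A$, depending only on $(\alpha,\eta,\tau,L_0)$, such that for all $L\in[0,L_0]$, all $n\ge A$ and every process satisfying Assumptions~\ref{as.1} and \ref{as.2},
\[
P\Big(\lambda_0\in\widehat C_n\ \mbox{ and }\ |\widehat C_n|\le A\,r_G(n/A,AL)\Big)\ge1-\alpha .
\]
\end{theorem}

Combining the two theorems gives a statement which does not involve the formula for $r_G$.

\begin{corollary}\label{co.1}
There is a constant $A_*$, depending only on $(\alpha,\eta,\tau,L_0)$, with the following property. Let $G\in\mathcal G$ and $L\le L_0$. Suppose that some estimator based on $n_1$ observations has error at most $\eps$ with probability at least $3/4$, for all Gaussian processes satisfying Assumption~\ref{as.1} with shape $G$ and Lipschitz constant $A_*L$. Then for $n\ge A_*n_1$, and every process satisfying Assumptions~\ref{as.1} and \ref{as.2} with shape $G$ and Lipschitz constant $L$,
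\[
P\big(\lambda_0\in\widehat C_n\ \mbox{ and }\ |\widehat C_n|\le A_*\eps\big)\ge1-\alpha .
\]
\end{corollary}

\noindent{\bf Remark.}
\begin{enumerate}
\item[(i)] Several ingredients are borrowed. Estimation by pairwise tests goes back to Le Cam and to Birg\'e (1983). Scale dependent penalties were used by D\"umbgen and Spokoiny (2001), and dyadic localization with a stopping rule by Cai, Chen and Zhu (2024) for the minimizer of a convex function. Combining a filter with the AR(2) equation is the idea of Quinn and Fernandes (1991). No logarithm is lost here because each comparison is calibrated to its own level $h$, while the evidence grows at least linearly in the number of levels still to come (Lemma~\ref{le.chain}).
\item[(ii)] The interval requires bounds on $L$ and $\tau$. Assumption~\ref{as.2} imposes no linear structure, but it demands lighter tails than the fourth order cumulant condition of Kreiss et al. (2025). We do not compute numerical values of the constants, and we do not claim efficiency beyond constant factors.
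\end{enumerate}

\section{Estimating the Periodicity in Particular Models}

\begin{proposition}\label{pr.1}
Fix $L>0$, $d\in(0,1/2)$ and $\gamma\in(0,1)$. For large $n$, uniformly in $\delta\in(0,h_0]$ and $a>0$, the order of $r_G(n,L)$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
&Model&Shape&Order of $r_G(n,L)$\\ \hline
(i)&Near-pole model (\ref{eq.near})&$g(x)=(\delta^2+x^2)^{-1}$&$\sqrt{\delta/n}+\delta^2$\\
(ii)&Damped cycle plus noise&$g(x)=1+\delta/(\delta^2+x^2)$&$\sqrt{\delta/n}+\delta^2+n^{-3/2}$\\
(iii)&Pole (\ref{eq.pole})&$g(x)=x^{-2d}$&$n^{-1}$\\
(iv)&Line plus noise (\ref{eq.line})&atom $a$, $g(x)=1$&$(an^3)^{-1/2}$ if $an\ge C\log n$\\
&&&$1$ if $an\le c\log n$\\
(v)&Cusp&$g(x)=(1+x^\gamma)^{-1}$&$n^{-1/(1+2\gamma)}$ if $\gamma<1/2$\\
&&&$(n\log n)^{-1/2}$ if $\gamma=1/2$\\
&&&$n^{-(2-\gamma)/3}$ if $\gamma>1/2$\\ \hline
\end{tabular}
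\end{center}
\end{proposition}

Multiplying $n$ or $L$ by a constant changes only the constants in this table. Each entry is therefore both the minimax rate for a known shape and the order of the length guaranteed for $\widehat C_n$.

By (i), the rate $\sqrt{\delta/n}$ of Kreiss et al. (2025) can be attained for $\lambda_0$ itself exactly when $\delta=O(n^{-1/3})$. For broader peaks a Lipschitz background can imitate a shift of order $\delta^2$. This does not conflict with their theorem, which concerns the peak of the approximating AR(2) model. Case (ii) passes continuously from a damped cycle to a line: the rate is $n^{-2/3}$ at $\delta=n^{-1/3}$, $n^{-1}$ at $\delta=n^{-1}$, and $n^{-3/2}$ for $\delta\le n^{-2}$. In case (iii) the interval has the parametric length $n^{-1}$, although it is not told that there is a pole. The limit theorem of Hidalgo (2005), which needs fewer moments, gives intervals that are longer by the square root of a diverging bandwidth.

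\section{Technical Results and Proofs}

Lemma~\ref{le.shape}(iii) will often be used without mention. Let $\|y\|_\circ$ be the distance from $y$ to $2\pi\Z$, and note that $\|\lambda+\nu\|_\circ\ge|\lambda-\nu|$ for $\lambda,\nu\in[0,\pi]$. Put $H_n(y)=\sum_{t=1}^nw_{t,n}e^{ity}$. The third differences of the taper, extended by zero, have absolute sum $O(n^{-2})$. Hence
\begin{equation}\label{eq.H}
|H_n(y)|\le Cn(1+n\|y\|_\circ)^{-3},\qquad\mbox{and}\qquad |H_n(y)|\ge cn\ \mbox{ for } |y|\le1/n .
\end{equation}
The kernel $\Phi_n=|H_n|^2/(2\pi\sum_tw_{t,n}^2)$ is a probability density on the circle, and $\E|d_n|^2=\Phi_n*F$. We also write $\phi_n(y)=n(1+n\|y\|_\circ)^{-2}$.

\pf{Lemma~\ref{le.shape}}
Part (i) follows by differentiation, using $M'(x)=2x|g'(x)|$ and $x^2(1-D)=x^2g/Q$. By (\ref{eq.class}), $x^3|g'|$ is nondecreasing and $x^{-3}|g'|$ is nonincreasing. Therefore $M(x)\ge\int_{x/2}^xM'\ge cx^2|g'(x)|$, that is, $xM'\le CM$ and $x|g'|\le CDQ$. If $D\le1/2$ then $Q\le2g$, and otherwise $x|g'|\le2g\le4Dg$. This gives the first bound in (ii). The second follows from $D=M/G_x$ and $0\le x\,dG_x/dx\le G_x$. Each function in (iii) now satisfies $x|\varphi'|\le C\varphi$, which proves (iii). \hfill$\Box$

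\pf{Theorem~\ref{th.lower}}
In this proof constants depend only on $\eta$. Spectral measures are given on $[0,\pi]$ and extended symmetrically. We consider $\lambda_0=\pi/2+\theta$ with $|\theta|\le h$, where $h\in[1/n,h_0]$ is chosen below. If two priors have supports at distance $2z$ and give laws of the data at total variation distance at most $1/3$, then any estimator has error at least $z$ with probability at least $1/3$ under one of them.

We use two standard facts. Adding an independent vector does not increase the total variation distance. Also, if two spectral densities $f,\widetilde f$ lie between positive constants, then the distance between the laws of $2n$ Gaussian observations is at most
\begin{equation}\label{eq.tv}
C\Big(n\int(f-\widetilde f\,)^2\Big)^{1/2}.
\end{equation}
This follows from Pinsker's inequality, because the Kullback--Leibler divergence is at most $C$ times the squared Frobenius distance of the covariance matrices.

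\step{Step 1: Whitening.}
Let $g_h(y)=g(\max\{|y|,h\})$, $f_0(\lambda)=g_h(\lambda-\pi/2)$ and $\ell_\theta(y)=\log g_h(y-\theta)-\log g_h(y)$. Since $h\ge1/n$, the even periodic extension of $f_0$ satisfies $f_0(\lambda+y)\le(1+n|y|)^2f_0(\lambda)$. By (\ref{eq.H}), the trigonometric polynomial $f_1=\Phi_n*f_0$ satisfies $f_1\asymp f_0$ and $|f_1'|\le2nf_1$. By the Fej\'er--Riesz theorem, $f_1$ is the squared gain of a real filter of length at most $n$. So $n$ observations with spectral measure $F$ are a fixed function of $2n$ observations with spectral measure $F/f_1$. It suffices to bound distances for the latter.

\step{Step 2: Errors below $1/n$.}
Take $h=1/n$ and $u=1$, and compare the shift $0$ with $\theta=c_1h\sqrt{1-D(h)}$, where $c_1\le1$. Write $G=g_h\,dy+G^*$, where $G^*\ge0$ lives on $[-h,h]$ and has mass $M(h)\le2Q(h)/n$. The whitened process is the sum of a process with spectral density $e^{\ell_\theta(\lambda-\pi/2)}f_0/f_1$ and the independent process
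\[
N_\theta(t)=\sqrt2\,{\rm Re}\int e^{it(\pi/2+\theta+y)}f_1(\pi/2+\theta+y)^{-1/2}\,\zeta(dy).
\]
Here the real and imaginary parts of $\zeta$ are independent Gaussian random measures with control measure $G^*$. Since $|\ell_\theta(y)|\le C\theta/\max\{|y|,h\}$, dropping the factor $e^{\ell_\theta}$ costs at most $Cc_1$ by (\ref{eq.tv}). Using the same $\zeta$ for both shifts,
\[
\E\sum_{t=1}^{2n}(N_\theta(t)-N_0(t))^2\le Cn(n\theta)^2\frac{M(h)}{g(h)}\le\frac{C(n\theta)^2}{1-D(h)}=Cc_1^2 .
\]
Given $\zeta$, the two laws differ only in their means, and the common covariance matrix is bounded below because $f_0/f_1\ge c$. The total distance is thus at most $Cc_1\le1/3$ for a small constant $c_1$. Hence the error is at least $cn^{-1}\sqrt{1-D(1/n)}$ with probability at least $1/3$.

By Lemma~\ref{le.shape}(i) this proves the theorem if $\varrho_G(A_0n,L/A_0)<1/n$. From now on let $h=\varrho_G(A_0n,L/A_0)\ge1/n$, $\eps=1/A_0$ and $L'=\eps L$. Then
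\begin{equation}\label{eq.small}
K_{n,L'}(h,b)\le\eps\,k(h,b)\quad\mbox{for all scales } b\le h .
\end{equation}
We show that for small $\eps$ the uniform priors for $\theta$ on $[-h,-h/2]$ and on $[h/2,h]$, with suitable backgrounds $u_\theta$, give laws at distance at most $1/3$. As $r_G(A_0n,L/A_0)\le h$, this will finish the proof. Constants below do not depend on $\eps$.

\step{Step 3: The background absorbs the shift of the flanks.}
For $|y|\le\pi/2$ put $z=\max\{|y|,h\}$. By (\ref{eq.class}) and Lemma~\ref{le.shape}(ii), $|(\log g)'(x)|\le CD(x)/x$ and $|(\log g)''(x)|\le CD(x)/x^2$. Hence
\[
|\ell_\theta(y)|\le ChD(z)/z,\qquad|\ell_\theta'(y)|\le ChD(z)/z^2\quad\mbox{a.e.}
\]
(For $|y|<2h$, bound the derivatives of the two terms of $\ell_\theta$ separately.) Let $\chi(y)=[2-hD(z)/(C_1L'z^2)]$, with $\chi=0$ if $L=0$, and put $v_\theta=\chi\ell_\theta$. Where $\chi>0$ we have $hD(z)/z^2\le2C_1L'$ and $|\chi'|\le C/z$. Thus $|v_\theta|\le C$ and $|v_\theta'|\le CC_1L'$.

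Let $x$ be the largest scale not exceeding $z$, so that $x\asymp z$ and $x\ge h$. Fix $C_1$ so large that $\chi(y)<1$ implies $hD(x)/x\ge2L'x$. Then $|\ell_\theta-v_\theta|\le C(hD(x)/x-L'x)_+$ for all $y$, and (\ref{eq.small}) gives
\begin{equation}\label{eq.flank}
n\int(\ell_\theta-v_\theta)^2\le CK_{n,L'}(h,h)\le C\eps .
\end{equation}

\step{Step 4: The top splits into a broad and a narrow part.}
For scales $x\le h$ let $d_x=(D(x)-L'x)_+$. Let $\mathcal Z$ be the union of the intervals $(x/2,x]$ over the scales $x\le h$ with $D(x)\le2L'x$, and put
\[
v(y)=-\int_{\mathcal Z\cap(|y|,\infty)}|g'|/g .
\]
Then $|v'|\le CL'$. The measure $e^vG$ has a nonincreasing density $\widetilde g$ on $(0,\pi]$, which equals $g$ on $[h,\pi]$ and satisfies $|(\log\widetilde g)'|\le Cd_x/x$ on $(x/2,x]$ for $x\le h$.

Let $\beta\le h$ be the smallest scale with $n\beta\ge\sqrt\eps\,k(h,\beta)$, and write $k=k(h,\beta)$. By minimality, $n\beta\le4\sqrt\eps\,k$. Since $2^{k-1}=h/\beta\le n/\sqrt\eps$, it follows that $\beta\le Cn^{-1/2}$, and so $L'\beta\le C\eps$. By (\ref{eq.small}), $nxd_x^2\le\eps k\le\sqrt\eps\,n\beta$ for $\beta\le x\le h$, that is,
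\begin{equation}\label{eq.dx}
d_x\le\eps^{1/4}\sqrt{\beta/x} .
\end{equation}
In particular $D(\beta)\le1/2$ for small $\eps$. Write
\[
e^vG=g_h\,dy+g(h)\big(\varphi(y)\,dy+G^\dagger\big),\qquad\varphi(y)=\Big(\frac{\widetilde g(\max\{|y|,\beta\})}{g(h)}-1\Big){\bf 1}(|y|\le h).
\]
By the bound on $(\log\widetilde g)'$ and by (\ref{eq.dx}),
\begin{equation}\label{eq.broad}
0\le\varphi(y)\le C\sum_{\beta\le x\le h}d_x{\bf 1}(|y|\le x)\le C\eps^{1/4}.
\end{equation}
The measure $G^\dagger\ge0$ lives on $[-\beta,\beta]$. Its mass is at most $e^{v(\beta)}G_\beta/g(h)\le4\beta\widetilde g(\beta)/g(h)\le C\beta$.

Take $\log u_\theta(\lambda)=v(\lambda-\lambda_0)-v_\theta(\lambda-\pi/2)$. Its Lipschitz constant is at most $CL'\le L$. Note that $f_1\asymp g(h)$ within distance $2h$ of $\pi/2$. By (\ref{eq.tv}) and (\ref{eq.flank}), the law of the whitened vector is within $C\sqrt\eps$ of the law of a sum $U+B+N$ of Gaussian vectors, independent given $\theta$, with the following spectra. The vector $U$ has spectral density $f_0/f_1$, which is free of $\theta$. The vector $B$ has spectral density at most $C\varphi(\lambda-\lambda_0)$, and $N$ has spectral measure at most $CG^\dagger(d\lambda-\lambda_0)$. Since $f_0/f_1\ge c$, we may replace $U$ by white noise of a constant variance $\sigma^2$. Since $\E\|N\|^2\le Cn\beta\le C\sqrt\eps\,k$, we may replace $N$ by $\widetilde N=N{\bf 1}(\|N\|^2\le\eps^{1/4}k)$ at a cost of $C\eps^{1/4}$.

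\step{Step 5: A second moment bound.}
Let $\theta$ follow either prior, and let $(\theta',B',N')$ be an independent copy of $(\theta,B,N)$. The $\chi^2$ divergence of the law of $U+B+\widetilde N$ from that of $U$ equals
\[
\E\exp\big(\langle B+\widetilde N,B'+\widetilde N'\rangle/\sigma^2\big)-1;
\]
see Ingster and Suslina (2003) for this method. Let $C_2=4/\sigma^2$. By H\"older's inequality it suffices to show that each of
\begin{equation}\label{eq.three}
\E e^{C_2\langle B,B'\rangle},\qquad\E e^{C_2\langle\widetilde N,\widetilde N'\rangle},\qquad\E e^{C_2\langle\widetilde N,B'\rangle}
\end{equation}
is at most $1+o(1)$ as $\eps\to0$, uniformly in $n$, $L$ and $G$.

Let $\Sigma_\theta$ be the covariance matrix of $B$ given $\theta$. By (\ref{eq.broad}), $\|\Sigma_\theta\|\le C\eps^{1/4}$. Given $(\theta,\theta')$, the first expectation in (\ref{eq.three}) is therefore $\det(I-C_2^2\Sigma_\theta\Sigma_{\theta'})^{-1/2}\le\exp(C\,{\rm tr}\,\Sigma_\theta\Sigma_{\theta'})$. Put $z=|\theta-\theta'|$, $\pi_x=\min\{1,x/z\}$ and $e_x=nxd_x^2$. The squared Dirichlet kernel is at most $Cn\phi_n$, and for $x'\le x$,
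\[
\int_{|y|\le x}\int_{|y'|\le x'}\phi_n(z+y-y')\,dy'dy\le Cx'\pi_x,\qquad\pi_x\le(x/x')^{1/4}(\pi_x\pi_{x'})^{1/4}.
\]
Consequently, with sums over scales in $[\beta,h]$,
\[
{\rm tr}\,\Sigma_\theta\Sigma_{\theta'}\le C\sum_{x'\le x}\Big(\frac{x'}x\Big)^{1/4}\big(e_x\pi_x^{1/2}e_{x'}\pi_{x'}^{1/2}\big)^{1/2}\le C\sum_xe_x\pi_x^{1/2}\le C\eps\log\frac{4h}z .
\]
For the last step let $b$ be the largest scale not exceeding $z$. By (\ref{eq.small}) the sum is at most $\eps\sum_{j\ge0}2^{-j/2}(k(h,b)+j)$. The first term of (\ref{eq.three}) is thus at most $\E(4h/z)^{C\eps}=1+o(1)$. This is the computation familiar from the $L^2$ phase of multiplicative chaos (Kahane, 1985).

Averaged over $\theta$, the vectors $N$ and $B$ have spectral densities bounded by $C\beta/h$ and $C\sum_xd_xx/h$. By (\ref{eq.dx}) both bounds are at most $C\sqrt{\beta/h}\le C2^{-k/2}$. Hence
\[
\E\langle N,N'\rangle^2+\E\,N^\top\Sigma_{\theta'}N\le C\sqrt\eps\,k\,2^{-k/2}.
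\]
The third term of (\ref{eq.three}) equals $\E\exp(C_2^2\widetilde N^\top\Sigma_{\theta'}\widetilde N/2)$. This exponent and that of the second term are at most $C\eps^{1/4}k$ in absolute value. Since $e^y\le1+|y|e^{|y|}$, both terms are at most $1+C\eps^{1/4}k\,2^{-k/4}e^{C\eps^{1/4}k}$. This is $1+o(1)$ uniformly in $k\ge1$. \hfill$\Box$

\pf{Lemma~\ref{le.noise}}
Let $f_n=\phi_n*F$. If $\lambda\in[0,\pi]$ and $|\lambda-\lambda_0|\ge s$, then splitting $G$ at distance $s/2$ from zero gives
\begin{equation}\label{eq.fn}
f_n(\lambda)\le C\phi_n(s/2)G_s+Cg(s/2)\le CQ(s).
\end{equation}
For an interval $J$, (\ref{eq.H}) gives $|{\bf 1}_J*\Phi_n-{\bf 1}_J|\le C(1+n\,{\rm dist}(\cdot,\partial J))^{-2}$. Therefore
\begin{equation}\label{eq.bias}
|\E\mu(J)|\le Cn^{-1}\max_{\partial J}f_n .
\end{equation}
It follows that $|\E\xi_x|\le C/\sqrt{nx}$ and $\sum_x(\E\xi_x)^2\le C$.

Let $\Gamma(\lambda,\lambda')=\E\,d_n(\lambda)\overline{d_n(\lambda')}$. We have $(1+n\|\nu-\lambda\|_\circ)(1+n\|\nu-\lambda'\|_\circ)\ge1+n|\lambda-\lambda'|$ for $\lambda,\lambda'\in[0,\pi]$. By (\ref{eq.H}) and the Cauchy--Schwarz inequality,
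\[
|\Gamma(\lambda,\lambda')|\le\frac Cn\int|H_n(\nu-\lambda)H_n(\nu-\lambda')|\,F(d\nu)\le\frac{C\sqrt{f_n(\lambda)f_n(\lambda')}}{(1+n|\lambda-\lambda'|)^2}.
\]
For bounded $\psi$ on $[0,\pi]$, the integral $\int\psi\,d\wF$ is a quadratic form in $X$. Its matrix $\widetilde B$ is the real part of $\int\psi(\lambda)z_\lambda z_\lambda^*\,d\lambda$, where the vectors $z_\lambda\in\mathbb C^n$ have Gram kernel $\Gamma$. So $\|\widetilde B\|_F^2\le\iint|\psi(\lambda)\psi(\lambda')||\Gamma|^2$, and $\|\widetilde B\|$ is at most the norm of the integral operator with kernel $|\psi(\lambda)\psi(\lambda')|^{1/2}|\Gamma|$. Young's inequality gives
\[
\|\widetilde B\|_F^2\le\frac Cn\int\psi^2f_n^2,\qquad\|\widetilde B\|\le\frac Cn\sup|\psi f_n| .
\]
Take $\psi=\sum_xv_x\sqrt{n/x}\,\psi_x/q_x$ with $\sum v_x^2=1$. By (\ref{eq.fn}), the first bound is at most $C\sum_{x'\le x}|v_xv_{x'}|\sqrt{x'/x}\le C$. The second is at most $C/\sqrt{nx_*}$, where $x_*$ is the smallest scale with $v_x\ne0$. By Assumption~\ref{as.2}(i),
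\begin{equation}\label{eq.bern}
P\Big(\Big|\sum_xv_x(\xi_x-\E\xi_x)\Big|\ge z\Big)\le2\exp\big(-c\min\{z^2,z\sqrt{nx_*}\}\big).
\end{equation}
Since $nx_*\ge1$, this proves (i).

In (ii) we may assume that $y$ exceeds a large constant. The scales with $nx\le y/4$ contribute at most $y/2$. On the event in (ii), the vector of the remaining $\xi_x-\E\xi_x$ therefore has norm at least $\sqrt y/2$. Apply (\ref{eq.bern}) with $z=\sqrt y/4$ and $nx_*>y/4$ to the at most $5^k$ points of a $\frac12$-net of the unit sphere. \hfill$\Box$

\pf{Lemma~\ref{le.mass}}
A nonnegative quadratic form $R\neq0$ in $X$ can be written as $\sum_i\rho_iy_i^2$, where $\rho_i\ge0$ and the $y_i$ are standardized linear forms. If $R\le z^2\E R/2$, then the indices with $|y_i|\le z$ carry at least half of $\sum\rho_i$. Markov's inequality and Assumption~\ref{as.2}(ii) bound the probability of this by $2\tau z$. Hence
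\begin{equation}\label{eq.ball}
P\big(\E R/B\le R\le B\,\E R\big)\ge1-CB^{-1/2},\qquad B\ge1 .
\end{equation}
For $s\in\B_n$ we have $\E\wF_s\asymp F_s\asymp G_s$. Indeed, the upper bound follows from (\ref{eq.fn}) and (\ref{eq.bias}), and $\E\wF_s\ge F_{s/2}\int_{|y|\le s/2}\Phi_n\ge cG_s$ by (\ref{eq.H}). So there is $c_1\in(0,1)$ such that, for any single $s\in\B_n$, we have $c_1F_s\le\wF_s\le F_s/c_1$ with probability at least $1-\alpha/15$.

Let $s_0$ be the smallest scale with $ns_0\ge C_1$, or $h_0$ if there is none. Put
\[
R^*=\sum_{s_0\le x<h_0}\big|\mu(\{x<|\lambda-\lambda_0|\le2x\})\big|/F_x .
\]
By Lemma~\ref{le.noise}(i), $\E R^*\le C/\sqrt{C_1}$. Fix $C_1$ so that $R^*\le c_1/2$ with probability at least $1-\alpha/15$. For $s\ge s_0$ we have $|\wF_s-\wF_{s_0}-(F_s-F_{s_0})|\le R^*F_s$. The bounds at $s_0$ thus give $\wF_s\asymp F_s$ for all $s\ge s_0$ at once. The boundedly many $s\in\B_n$ below $s_0$ are handled by (\ref{eq.ball}), and $\wF([0,\pi])$, whose mean is $F([0,\pi])\le CG_{h_0}$, by Markov's inequality. \hfill$\Box$

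\medskip
The proof of Theorem~\ref{th.main} needs three more lemmas. Assume $nh_0\ge2$, and for $A\ge12$ write $\varrho_A=\varrho_G(n/A,AL)$. This is the largest scale $h$ with $K_{n,AL}(h,b)\le Ak(h,b)$ for all $b\le h$. It is nondecreasing in $A$, and $\varrho_A\ge2/n$.

\begin{lemma}\label{le.chain}
For every scale $h>\varrho_A$ there is $b\in\B_n$, $b\le h$, such that $k(h,b)\ge\log_2(h/\varrho_A)$ and $K_{n,AL}(h,b)\ge Ak(h,b)/2$.
\end{lemma}

\pf{Lemma~\ref{le.chain}}
Write $K=K_{n,AL}$ and $h_1=h$. As long as $h_i>\varrho_A$, choose $b_i\le h_i$ with $K(h_i,b_i)>Ak(h_i,b_i)$ and put $h_{i+1}=b_i/2$. This ends with some $b_l\le2\varrho_A$, and $\sum_ik(h_i,b_i)=k(h,b_l)$.

For $\rho\in[0,1]$ and $y,z\ge0$ we have $(\rho y-z)_+\le\rho(y-z)_+$. So the term of $K(h_i,b_i)$ with index $x$ is at most $\min\{1,h_i/\min\{x,h\}\}^2$ times the same term of $K(h,b_l)$. If $i$ is the first index with $b_i\le x$, then $h_{i+j}\le2^{-j}\min\{x,h\}$ for $j\ge1$. Hence $Ak(h,b_l)<\sum_iK(h_i,b_i)\le\frac43K(h,b_l)$. The scales below $1/n$ contribute at most $2$ to $K$, so $b=\max\{b_l,\min\B_n\}$ has both properties. \hfill$\Box$

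\medskip
Suppose that $\Omega$ occurs and that $\lambda_0\in\I$ at level $h$. Then $\I^+$ contains $[\lambda_0-h,\lambda_0+h]$ and has length at most $(N_0+2)h$, so $q\asymp Q(h)$. Call a \emph{configuration at level $h$} any possible deterministic value of the interval $\I\ni\lambda_0$, of the power of two $q\asymp Q(h)$, and of the pair $J_-,J_+$. There are at most $C$ configurations at each level. We analyze the statistics for fixed configurations and take union bounds, so the dependence between levels plays no role.

Let $G^0=G(\cdot-\lambda_0)$. If $\psi$ is supported in $[0,\pi]$ within distance $9x$ of a point $\omega\in\Theta$, then
\begin{equation}\label{eq.u}
\Big|\int\psi\,dF-u(\omega)\int\psi\,dG^0\Big|\le CLx\int|\psi|\,dG^0 .
\end{equation}

\begin{lemma}\label{le.go}
There is a constant $\kappa_0$ such that for every $\kappa\ge\kappa_0$ one can find $A=A(\kappa)\ge12$ with the following property. On $\Omega$, outside an event of probability $\alpha/5$, every configuration at every level $h>\varrho_A$ satisfies:
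\begin{enumerate}
\item[(i)] $V_\kappa>0$;
\item[(ii)] the comparison in the halving step, with $\kappa_1=\kappa$, does not remove a cell containing $\lambda_0$.
\end{enumerate}
\end{lemma}

\pf{Lemma~\ref{le.go}}
Fix a configuration. The constants $c,C$ do not depend on $\kappa$ or $A$.

\step{Step 1: Scales above $h$.}
If there are scales $x\ge64h$, then $\I$ has $64$ cells, so $|\omega-\lambda_0|\le32h\le x/2$ both in (i) and, when $\lambda_0\in J_\pm$, in (ii). Put $a_x=h|g'(x)|/Q(h)$. The contrast $Z$, computed with $G^0$ in place of $\wF$, is of exact order $x^2|g'(x)|$. If $\lambda_0\in J_+$, then $15h\le\lambda_0-\omega\le32h$, and the contrast $Z^*$ computed with $G^0$ is of exact order $xh|g'(x)|$. All windows have $G^0$-mass at most $CxQ(h)$. By (\ref{eq.u}),
\[
\frac{hZ(\omega,x)}{x^2q}=z_x+\frac hx\frac{\xi_x}{\sqrt{nx}},\qquad\frac{Z^*(\omega,x)}{xq}=z_x^*+\frac{\xi_x^*}{\sqrt{nx}},
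\]
where $(\xi_x)$ and $(\xi_x^*)$ are as in Lemma~\ref{le.noise}, and the deterministic parts satisfy
\begin{equation}\label{eq.z}
ca_x-CLx\le z_x\le Ca_x+CLx,\qquad z_x^*\ge ca_x-CLx\quad\mbox{if }\lambda_0\in J_+ .
\end{equation}
Let $p_x=(z_x-\kappa Lx)_+$ and $W^0=\sum nxp_x^2$. Let $\zeta=\sum\sqrt{nx}\,p_x\xi_x^*/\sqrt{W^0}$, with $\zeta=0$ if $W^0=0$, and put
\[
\Xi=\zeta^2+\sum_{x\ge64h}\frac hx\big(\xi_x^2+\xi_x^{*2}\big).
\]
By Lemma~\ref{le.noise}(i), $\E\,\Xi^2\le C$. With $e_x=(h/x)\xi_x/\sqrt{nx}$ we have $|\widehat p_x-p_x|\le|e_x|$ and $\sum nxe_x^2\le\Xi$. Hence
\begin{equation}\label{eq.W}
W^0/2-\Xi\le W_\kappa(\omega)\le2W^0+2\Xi .
\end{equation}
Let $\lambda_0\in J_+$. For $\kappa_0$ large, (\ref{eq.z}) gives $z_x^*\ge c(z_x-\kappa Lx)$. So $\widehat p_xz_x^*\ge c\,\widehat p_x(\widehat p_x-e_x)\ge c(\widehat p_x^{\,2}-e_x^2)/2$. Moreover, $|\sum\sqrt{nx}\,\widehat p_x\xi_x^*|\le\sqrt{W^0}|\zeta|+\Xi$. Together with (\ref{eq.z}) and (\ref{eq.W}), this shows that $W_\kappa(\omega)$ in (i) and $T_\kappa(\omega)$ in (ii) are both at least
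\begin{equation}\label{eq.coarse}
c\sum_{x\ge64h}nx(a_x-C\kappa Lx)_+^2-C\Xi .
\end{equation}
If $\lambda_0\in J_-$, the same bound holds for $-T_\kappa(\omega)$. The rest of the argument is symmetric, so in (ii) we take $\lambda_0\in J_+$.

\step{Step 2: A cell $J$ containing $\lambda_0$.}
Take $b$ from Lemma~\ref{le.chain}, put $k=k(h,b)$, and choose $\omega\in J\cap(\eta+b\Z)$ with $|\omega-\lambda_0|\le b$. Let $b\le x\le h$. The central window of $Y_\sigma(\omega,x)$ has $G^0$-mass at least $G_x+2xg(3x)$, and the side window has mass at most $4xg(3x)$. By (\ref{eq.u}), applied at $\lambda_0$, the contrast computed with $F$ is at least $M(x)-CLx^2Q(x)$.

The random error needs care, since the power near the peak does not concentrate. Let $s$ be the smallest element of $\B_n$ with $Q(s)\le4Q(x)/c_0$. Then $s\le x$, so $[\lambda_0-s,\lambda_0+s]$ lies in the central window. Outside this interval, $\mu$ contributes $xQ(x)\xi_x'/\sqrt{nx}$, with $(\xi'_x)$ as in Lemma~\ref{le.noise}. Inside it, on $\Omega$, the contribution is
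\[
\wF_s-F_s\ge-(1-c_0)G_s-CLx^2Q(x).
\]
If $s<2/n$, then $G_s\le CQ(x)/n$. Otherwise $Q(s)\ge Q(s/2)/2>2g(x)/c_0$. In that case $M(x)\ge G_s-2sg(x)\ge(1-c_0/2)G_s$, and therefore $(1-c_0)G_s\le(1-c_0/2)M(x)$. Since $M(x)=2xQ(x)D(x)$, both cases give
\[
\frac{Y_\sigma(\omega,x)}{xQ(x)}\ge c_0D(x)-CLx-\frac C{nx}-\frac{|\xi_x'|}{\sqrt{nx}} .
\]
As $Q(x)\ge Q(h)\ge cq$, it follows that
\[
\Big[\frac{Y_\sigma(\omega,x)}{xq}-\kappa Lx\Big]\ge c\big(D(x)-C\kappa Lx\big)_+-\frac C{nx}-\min\Big\{1,\frac{|\xi_x'|}{\sqrt{nx}}\Big\}.
\]
With $\Xi'=\sum_{b\le x\le h}\min\{\xi_x'^2,nx\}$ we obtain
\begin{equation}\label{eq.fine}
S_\kappa(J,\sigma)\ge c\sum_{b\le x\le h}nx\big(D(x)-C\kappa Lx\big)_+^2-\kappa k-C-C\Xi' .
\end{equation}

\step{Step 3: The competing cell.}
All windows in $S_\kappa(J_-,1)$ lie to the left of $\lambda_0$, at distance at least $23h$, and each side window is nearer to $\lambda_0$ than its central window. The contrasts computed with $G^0$ are therefore nonpositive. By (\ref{eq.u}), for $\kappa_0$ large each summand is at most $\min\{\xi_x^2,nx\}$, for a family $(\xi_x)$ as in Lemma~\ref{le.noise} which depends on $\omega$. There are at most $2^j$ pairs $(b',\omega)$ with $k(h,b')=j$. For $\kappa_0$ large, Lemma~\ref{le.noise}(ii) gives
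\begin{equation}\label{eq.false}
P\big(S_\kappa(J_-,1)\ge y\big)\le C\sum_{j\ge1}10^je^{-c(y+\kappa j)}\le Ce^{-cy},\qquad y>0 .
\end{equation}

\step{Step 4: Collecting the evidence.}
Put $a_h=D(h)$. For a scale $x>h$ we have $Q(x)\le Q(h)$, so Lemma~\ref{le.shape} gives
\[
D(x)\le D(h)+\frac{g(h)-g(x)}{Q(h)}\le C{\sum_s}'\ \frac sh\,a_s ,
\]
where $\sum'$ runs over $s=h$ and $64h\le s\le x$. If $A/\kappa$ exceeds a large constant, then
\[
\sqrt{nx}\Big(\frac hxD(x)-ALx\Big)_+\le C{\sum_s}'\ \sqrt{\frac sx}\ \sqrt{ns}\,(a_s-C\kappa Ls)_+ .
\]
By Young's inequality, the sums in (\ref{eq.coarse}) and (\ref{eq.fine}) add up to at least $cK_{n,AL}(h,b)$, which is at least $cAk$ by Lemma~\ref{le.chain}. For large $A$, a failure of (i) or (ii) on $\Omega$ therefore forces one of $\Xi$, $\Xi'$ and $S_\kappa(J_-,1)$ to exceed $cAk$, the last only in case (ii). By $\E\,\Xi^2\le C$, Lemma~\ref{le.noise}(ii) and (\ref{eq.false}), this has probability at most $C(Ak)^{-2}$. At level $h=2^j\varrho_A$ we have $k\ge j$. The sum over all levels and configurations is at most $CA^{-2}$, which is below $\alpha/5$ for large $A$. \hfill$\Box$

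\begin{lemma}\label{le.stop}
For every $A\ge12$ there is $\kappa=\kappa(A)\ge\kappa_0$ such that on $\Omega$, outside an event of probability $\alpha/5$, we have $V_\kappa\le0$ for every configuration at level $h=\varrho_A$.
\end{lemma}

\pf{Lemma~\ref{le.stop}}
Here constants may depend on $A$ but not on $\kappa$. We have $K_{n,AL}(h,b)\le Ak(h,b)$ for all $b\le h$. Let $\beta\le h$ be the smallest scale with $n\beta\ge k(h,\beta)$. Then $\beta\in\B_n$ and $n\beta\le4k(h,\beta)$. By the Cauchy--Schwarz inequality,
\[
\sum_{\beta\le x\le h}D(x)\le\big(2Ak(h,\beta)/(n\beta)\big)^{1/2}+2ALh\le C .
\]
Since $xQ'=-DQ$, this gives $Q(\beta)\le CQ(h)\le Cq$.

Fix $\omega\in\I$ and $\beta\le x\le h$. Let $s=s(x)$ be the largest scale in $[x,h]$ which does not exceed $\max\{x,|\omega-\lambda_0|\}$; it is of the same order as this maximum. The contrast $Y_1(\omega,x)$ computed with $G^0$ is at most $M(24x)$ if $|\omega-\lambda_0|\le16x$, and at most $Cx^2|g'(s)|$ otherwise. In both cases it is at most $Cx^2D(s)q/s$. The error in (\ref{eq.u}) is at most $CLx^2q$. On $\Omega$, the part of $\mu$ within distance $\beta$ of $\lambda_0$ contributes at most $\wF_\beta+F_\beta\le C\beta q$. The remaining part of $\mu$ is covered by Lemma~\ref{le.noise}. So, for large $\kappa$,
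\[
\Big[\frac{Y_1(\omega,x)}{xq}-\kappa Lx\Big]\le C\frac xs\big(D(s)-ALs\big)_++C\min\Big\{1,\frac\beta x\Big\}+\min\Big\{1,\frac{|\xi_x|}{\sqrt{nx}}\Big\}.
\]
For $x<\beta$ the middle term alone is an upper bound, and we put $\xi_x=0$.

Square, multiply by $nx$ and sum over $b\le x\le h$. The first term contributes at most $C\sum_x(x/s)^3ns(D(s)-ALs)_+^2\le CK_{n,AL}(h,b)\le Ck(h,b)$. The second contributes at most $Cn\beta\min\{1,\beta/b\}\le Ck(h,b)$, because $k(h,\beta)\min\{1,\beta/b\}\le k(h,b)$.

For $x\ge64h$, Lemma~\ref{le.shape}(ii) gives $a_x\le ChD(x)/x$. The bounds on $z_x$ in (\ref{eq.z}) and the bounds (\ref{eq.W}) hold at every level. For large $\kappa$ they give $W_\kappa(\omega_\I)\le CK_{n,AL}(h,h)+2\Xi\le C+2\Xi$. Altogether,
\[
V_\kappa\le2\Xi+\max_{b,\omega}\Big\{C\sum_{b\le x\le h}\min\{\xi_x^2,nx\}-(\kappa-C)k(h,b)\Big\}.
\]
The union bound used for (\ref{eq.false}) shows that the right side is positive with probability at most $C\kappa^{-2}+C\sum_{j\ge1}10^je^{-c\kappa j}$. This tends to zero as $\kappa\to\infty$. \hfill$\Box$

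\pf{Theorem~\ref{th.main}}
Choose, in this order, $\kappa_1=\kappa_0$ and $A_1=A(\kappa_1)$ from Lemma~\ref{le.go}, then $\kappa_2=\kappa(A_1)$ from Lemma~\ref{le.stop}, and then $A_2=\max\{A_1,A(\kappa_2)\}$. With probability at least $1-4\alpha/5$, the event $\Omega$ occurs and the conclusions of these three applications hold. By induction over the levels, $\lambda_0$ then survives each halving at a level $h>\varrho_{A_1}$. The search does not stop at a level $h>\varrho_{A_2}$, and it stops at the latest at level $\varrho_{A_1}$, before any cell is removed there. Writing $\varrho=\varrho_{A_2}$, the final level and interval satisfy
\[
h\le\varrho,\qquad\lambda_0\in\I,\qquad|\I|\le N_0h .
\]

Fix an integer $j\ge0$ with $2^{-j}A_2L_0\le1/4$, and let $x=2^{-j}\varrho$. Suppose that $1-D(\varrho)\le4^{-j}/2$. Then $D(x)\ge1/2$ by Lemma~\ref{le.shape}(i), so that
\[
nx/16\le K_{n,A_2L}(\varrho,x)\le A_2(j+1).
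\]
This means $\varrho\le\kappa_3/n$, where $\kappa_3:=2^{j+4}A_2(j+1)$. Consequently, if $h>\kappa_3/n$, then $1-D(\varrho)>4^{-j}/2$, and $\widehat C_n=\I$ has length at most $C\varrho\sqrt{1-D(\varrho)}$.

Now let $h\le\kappa_3/n$. The number of possible intervals $\I\ni\lambda_0$ is then bounded by a constant which does not depend on $\kappa_5$. Fix one of them, and suppose that $m|\I|\le1$ and $1/\eta\le m\le n-4$. With $R_j=R_j(\lambda_0)$,
\[
\E|R_j|^2=\int_{-\pi}^\pi|H_m(\nu-\omega_\I)|^2\,\big(2m(\cos\nu-\cos\lambda_0)\big)^{2j}\,F(d\nu).
\]
For $j=1,2$ the atom does not contribute. By (\ref{eq.H}), and since $x^2g$ increases while $g$ decreases,
\[
\E|R_j|^2\le Cm^2\int_0^\pi\frac{(mx)^{2j}}{(1+mx)^6}\,g(x)\,dx\le Cm\,g(1/m).
\]
Restricting the integral to $|\nu-\lambda_0|\le1/(2m)$ gives $\E|R_2|^2\ge cm\,g(1/m)$ and $\E|R_0|^2\ge cm\,Q(1/m)$. By (\ref{eq.ball}) there is $B\ge1$, not depending on $\kappa_5$, such that with probability at least $1-\alpha/5$, for all these intervals,
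\[
\max\{|R_1|,|R_2|\}\le B\sqrt{m\,g(1/m)},\quad|R_2|\ge B^{-1}\sqrt{m\,g(1/m)},\quad|R_0|\ge B^{-1}\sqrt{m\,Q(1/m)} .
\]
Put $\kappa_4=B^2$ and $\kappa_5=4\kappa_4N_0\kappa_3$. Then $m|\I|\le1/(4\kappa_4)$, and the other conditions on $m$ hold for $n$ larger than a constant. We have $|R_1|\le\kappa_4|R_2|$, so $\lambda_0\in\widehat C_n$.

For $\lambda\in\I$ let $\Delta=2m(\cos\lambda_0-\cos\lambda)$. Then $|\Delta|\le1/(2\kappa_4)$ and $\nabla_\lambda=\nabla_{\lambda_0}+\Delta/m$. Therefore
\[
R_1(\lambda)=R_1+\Delta R_0,\qquad R_2(\lambda)=R_2+2\Delta R_1+\Delta^2R_0 .
\]
If $|R_1(\lambda)|\le\kappa_4|R_2(\lambda)|$, it follows that $|\Delta||R_0|\le2|R_1|+\kappa_4|R_2|+|\Delta||R_0|/2$. Hence $|\Delta|\le C\sqrt{1-D(1/m)}$. Since $\lambda,\lambda_0\in\Theta$, $m\asymp n$ and $\varrho\ge1/n$, Lemma~\ref{le.shape} gives
\[
|\lambda-\lambda_0|\le Cn^{-1}\sqrt{1-D(1/n)}\le C\varrho\sqrt{1-D(\varrho)} .
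\]
In both cases $\lambda_0\in\widehat C_n$ and $|\widehat C_n|\le Cr_G(n/A_2,A_2L)$. The theorem follows for large $A$ from the monotonicity of $r_G$. \hfill$\Box$

\pf{Corollary~\ref{co.1}}
Let $B\ge\max\{A_0,(AA_0L_0)^2\}$ be an integer and $A_*=AA_0B$. Regard the given estimator as a function of $Bn_1$ observations. Theorem~\ref{th.lower}, with Lipschitz constant $AA_0L$, gives $r_G(A_0Bn_1,AL)\le A_0\eps$. For $n\ge A_*n_1$ we thus have $Ar_G(n/A,AL)\le A_*\eps$, and Theorem~\ref{th.main} applies. \hfill$\Box$

\pf{Proposition~\ref{pr.1}}
Constants may depend on $\eta,L,d,\gamma$. Write $K=K_{n,L}$ and recall that $\varrho\ge c/n$.

In (i) and (ii), integrating $M'=2x|g'|$ gives $D(x)\asymp\min\{1,x^2/\delta^2\}$. For $h\le\delta$ this implies $D(x)\min\{1,h/x\}\le Cxh/\delta^2$ and $K(h,b)\le Cnh^2/\delta$. So (\ref{eq.rho}) holds for $h\le ch_*$, where $h_*=\max\{\delta^2,\sqrt{\delta/n},1/n\}$. For $h\ge Ch_*$ a single term violates (\ref{eq.rho}). If $h\le\delta$, take the largest scale $x\le\delta$. If $h>\delta$, take the smaller of $h$ and a fixed small scale. Hence $\varrho\asymp h_*$. It remains to note that $1-D(x)\asymp\min\{1,\delta/x\}$ in (i), and $1-D(x)\asymp\min\{1,\delta/x\}+x$ in (ii).

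In (iii) $D\equiv2d$, and the same choice of $x$ as for $h>\delta$ above gives $\varrho\asymp1/n$.

In (iv) $D(x)=a/(a+2x)$. If $an\ge C\log n$ and $h\ge C/n$, the term with the largest scale $x\le\min\{h,C\log(n)/n\}$ is at least $nx/16>k(h,x)$. Hence $\varrho\asymp1/n$ and $1-D(\varrho)\asymp1/(an)$. If $an\le c\log n$, use $K(h_0,b)\le Cna\min\{1,a/b\}$. This is at most $1$ for $b>n^{-1/2}$, and at most $k(h_0,b)$ for $b\le n^{-1/2}$. Hence $\varrho=h_0$.

In (v) $D(x)\asymp x^\gamma$. For $h$ above a small constant, the term of a fixed scale violates (\ref{eq.rho}). For smaller $h$ and all $b\le h$,
\[
K(h,b)\asymp nh^2\sum_{h\le x\le h^{1/(2-\gamma)}}x^{2\gamma-1}.
\]
In the three cases this is of order $nh^{1+2\gamma}$, $nh^2\log(1/h)$ and $nh^{3/(2-\gamma)}$, which gives the stated rates. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
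\item Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 181--237.
\item Cai, T. T., Chen, R. and Zhu, Y. (2024). Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. \emph{Ann. Statist.} 52.
\item Castillo, I. and Cator, E. (2011). Semiparametric shift estimation based on the cumulated periodogram for non-regular functions. \emph{Electron. J. Statist.} 5.
\item Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\item Dahlhaus, R. (1988). Small sample effects in time series analysis: a new asymptotic theory and a new estimate. \emph{Ann. Statist.} 16, 808--841.
\item D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 124--152.
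\item Giraitis, L., Hidalgo, J. and Robinson, P. M. (2001). Gaussian estimation of parametric spectral density with unknown pole. \emph{Ann. Statist.} 29, 987--1023.
\item Hannan, E. J. (1973). The estimation of frequency. \emph{J. Appl. Probab.} 10, 510--519.
\item Hidalgo, J. (2005). Semiparametric estimation for stationary processes whose spectra have an unknown pole. \emph{Ann. Statist.} 33, 1843--1889.
\item Hidalgo, J. and Soulier, P. (2004). Estimation of the location and exponent of the spectral singularity of a long memory process. \emph{J. Time Ser. Anal.} 25, 55--81.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kahane, J.-P. (1985). Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec} 9, 105--150.
\item Kreiss, J.-P., Maouris, P. and Paparoditis, E. (2025). Detecting periodicity of a general stationary time series via AR(2)-model fitting. arXiv:2511.23094.
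\item Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.
\item M\"uller, H.-G. and Prewitt, K. (1992). Weak convergence and adaptive peak estimation for spectral densities. \emph{Ann. Statist.} 20, 1329--1349.
\item Newton, H. J. and Pagano, M. (1983). A method for determining periods in time series. \emph{J. Amer. Statist. Assoc.} 78, 152--157.
\item Quinn, B. G. and Fernandes, J. M. (1991). A fast efficient technique for the estimation of frequency. \emph{Biometrika} 78, 489--497.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no. 82.
\item Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} 2015, 9594--9617.
\item Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.
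\item Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
\item Yule, G. U. (1927). On a method of investigating periodicities in disturbed series, with special reference to Wolfer's sunspot numbers. \emph{Phil. Trans. Roy. Soc. A} 226, 267--298.
\end{list}

\end{document}
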